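# BEYOND LYAPUNOV INTEGRALS: A ONE-EIGENVECTOR PROOF OF OPTIMAL NOISE COVARIANCE DESIGN IN LOOPED MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise Designed Looped Models rest on a theorem stating that the noise covariance with the best worst-direction descent rate is also the unique covariance minimizing a matrix residual. We give a shorter proof of this theorem, with the same hypotheses and conclusion. A covariance with zero residual induces a task metric that descends equally fast in all directions. Any competing covariance induces a different metric of the same determinant, so the two metrics have a generalized eigenvalue below one. Along the corresponding eigenvector, the competitor's descent rate is multiplied by exactly that eigenvalue. This one comparison yields optimality and both uniqueness claims. The same identity also shows that the required Lyapunov equations are solvable, so the argument needs only elementary linear algebra and the arithmetic–geometric mean inequality.

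## 1 INTRODUCTION

A looped model improves a latent state by applying one network many times, and noise added to this recurrence during training affects what the task head learns. Anonymous (2026) model this effect near an attracting fixed point and ask which noise covariance, at a given trace, makes the task loss fall fastest in its slowest direction. Their main result, Theorem 2 of that paper, identifies the answer with the solution of a matrix-residual problem. It is the basis for the training objective of their Noise Designed Looped Models (NDLM).

Although the statement is algebraic, its original proof passes through integrals of matrix exponentials. It derives a semidefinite comparison from these integrals, converts the comparison into a determinant bound, and analyzes equality. It then checks that an explicit covariance attains the bound and proves uniqueness separately for the two problems. This raises two questions:

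- *Can one point directly to a direction in which a competing covariance does worse?*
- *Can a single comparison settle both optimization problems?*

We answer both affirmatively. The descent rate of a metric $C$ in a direction $v$ depends on $C$ only through the vector $Cv$. Hence, if $Cv=\mu C_0v$, the rate of $C$ along $v$ is $\mu$ times that of $C_0$. Two distinct metrics of equal determinant always admit such a direction with $\mu<1$.

The theorems below are due to Anonymous (2026). This note contributes to their proof in three ways.

- We replace the integral representation, the semidefinite comparison, and determinant monotonicity with the evaluation of one Rayleigh quotient.
- We show directly that any zero-residual covariance strictly beats every competitor. This removes the equality analysis, the computation of the optimal value, and the second uniqueness argument.
- We prove the supporting results as well. In particular, the solvability of the Lyapunov equations, which the original proof imports, follows from the same eigenvector identity.

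### 1.1 Related Work

**Noise design for looped models.** Huang et al. (2026) inject isotropic noise into recurrent reasoning, and Anonymous (2026) optimize its covariance. Appendix C of the latter paper contains the only earlier proof of the design theorem that we know. We retain four of that paper's ingredients: the arithmetic–geometric mean solution of the inner problem, the congruence in Eq. (6), the candidate covariance proportional to $M^{-2}$, and the observation that the adapted metric and the trace determine the covariance. What changes is the optimality argument and the way it is combined with uniqueness.

**Lyapunov equations.** The extremal role of a scalar right-hand side is familiar in control. Among solutions of $J^\top C+CJ=-Q$ with $J$ stable and $Q\succ0$, the choice $Q=I$ maximizes $\lambda_{\min}(Q)/\lambda_{\max}(C)$ (Patel & Toda, 1980). Integrating semidefinite bounds along the flow is a standard route to estimates of this kind; see Fasi & Hashemi (2026) for a recent use. Testing a matrix equation on eigenvectors of its solution is also classical. It shows, for instance, that $A\succ0$ and $AX+XA\succ0$ force a symmetric $X$ to be positive definite (Bhatia, 2007, Chapter 1). Our Lemma 1 is a version of that argument. For the main theorem, we apply the test to a generalized eigenvector of two competing metrics.

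## 2 PRELIMINARIES

**Notation.** All matrices are real and $d\times d$, and $\Sigma^{1/2}$ is the positive-definite square root of $\Sigma\succ0$. We fix a matrix $J$ (the residual Jacobian at the attractor), a noise budget $\tau>0$, and a volume parameter $\rho\in\mathbb R$. If $A,B\succ0$, then $AB$ is similar to $A^{1/2}BA^{1/2}$. Thus *a product of two positive-definite matrices is diagonalizable over $\mathbb R$ with positive eigenvalues*.

**Descent operator.** For symmetric $X$, define

$$\mathcal D(X):=-(J^\top X+XJ).$$

Under the dynamics $\dot\xi=J\xi$, the quadratic form $\xi^\top X\xi$ decreases at rate $\xi^\top\mathcal D(X)\xi$. The operator $H_L$ that Anonymous (2026) associate with a task metric $C$ equals $-\mathcal D(C)$. We work under their hypothesis.

**Assumption 1** (Contraction). *$J+J^\top\prec0$; equivalently, $\mathcal D(I)\succ0$.*

**Stationary covariance and adapted metric.** A noise covariance $\Sigma\succeq0$ has stationary covariance $P(\Sigma)$, defined as the symmetric solution of

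$$JP+PJ^\top+\Sigma=0. \tag{1}$$

Lemma 1 shows that this solution exists and is unique. When $P(\Sigma)\succ0$, the adapted task metric is

$$C^\star(\Sigma):=\arg\min_{C\succ0}\ \operatorname{Tr}\big(CP(\Sigma)\big)\quad\text{s.t.}\quad\log\det C=\rho. \tag{2}$$

**The two problems.** The *design problem* maximizes the slowest descent rate of the adapted metric:

$$\max_{\Sigma\succeq0}\ f(\Sigma):=\lambda_{\min}\big(\mathcal D(C^\star(\Sigma))\big)\quad\text{s.t.}\quad\operatorname{Tr}\Sigma=\tau,\ \ P(\Sigma)\succ0. \tag{3}$$

The *residual problem* is

$$\min_{\Sigma\succ0,\ \gamma>0}\ \big\|J\Sigma^{1/2}+\Sigma^{1/2}J^\top+\gamma\Sigma\big\|_{\mathrm F}^2\quad\text{s.t.}\quad\operatorname{Tr}\Sigma=\tau. \tag{4}$$

These are Eqs. (13) and (14) of Anonymous (2026). Singular covariances are allowed in Eq. (3).

## 3 MAIN RESULTS

Section 3.1 records two identities for the descent operator. Section 3.2 uses them to treat the inner and outer problems.

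### 3.1 Comparing metrics along an eigenvector

**Eigenvector test.** For symmetric $X$ we have $v^\top\mathcal D(X)v=-2\langle Jv,Xv\rangle$. Therefore, for symmetric $X,Y$ and real $\mu$,

$$Xv=\mu Yv\quad\Longrightarrow\quad v^\top\mathcal D(X)v=\mu\,v^\top\mathcal D(Y)v. \tag{5}$$

**Congruence.** For $S\succ0$ and symmetric $B$, multiplication by $S^{-1}$ on both sides gives

$$JS+SJ^\top+B=0\quad\Longleftrightarrow\quad\mathcal D(S^{-1})=S^{-1}BS^{-1}. \tag{6}$$

The case $Y=I$ of Eq. (5) provides all the Lyapunov theory we need, as Appendix A shows.

**Lemma 1** (Solvability). *Under Assumption 1, Eq. (1) has a unique symmetric solution for every symmetric $\Sigma$. The equation $\mathcal D(M)=I$ also has a unique symmetric solution $M$, and $M\succ0$.*

### 3.2 Zero residual as a certificate of optimality

**Inner problem: the adapted metric.** We first identify the metric that a covariance induces.

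**Theorem 1** (Adapted metric; Anonymous, 2026). *If $P=P(\Sigma)\succ0$, then Eq. (2) has the unique solution $C^\star(\Sigma)=\alpha P^{-1}$, where $\alpha=(e^\rho\det P)^{1/d}$. The matrix $\mathcal D(C^\star(\Sigma))$ is positive semidefinite when $\Sigma\succeq0$ and positive definite when $\Sigma\succ0$.*

Appendix B gives the short proof, so that nothing is assumed from the original paper.

**Outer problem: the optimal covariance.** We can now state the main theorem.

**Theorem 2** (Optimal covariance; Anonymous, 2026). *Under Assumption 1, the design problem (3) and the residual problem (4) both attain their optima. Each has exactly one optimal covariance, and in both cases it is*

$$\Sigma^\star=\frac{\tau M^{-2}}{\operatorname{Tr}(M^{-2})},\qquad\text{where }J^\top M+MJ=-I.$$

The proof is in Appendix C. A vanishing residual forces the adapted metric $C_0$ to satisfy $\mathcal D(C_0)=\kappa I$ for some $\kappa>0$. Eq. (5) with $Y=C_0$ then exhibits, for each competitor, a unit direction with descent rate below $\kappa$. The value of $\kappa$ is never needed.

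**Example.** Take $J=\operatorname{diag}(-1,-4)$, $\tau=17$, and $\rho=0$. The covariance $\operatorname{diag}(1,16)$ has zero residual at $\gamma=2$. Its adapted metric is $C_0=\operatorname{diag}(2,\tfrac12)$, with $\mathcal D(C_0)=4I$. Isotropic noise instead induces $C=\operatorname{diag}(\tfrac12,2)$. Since $Ce_1=\tfrac14C_0e_1$, its descent rate along $e_1$ is $\tfrac14\cdot4=1$.

## 4 CONCLUSION

The covariance theorem behind NDLM follows from comparing two task metrics along one generalized eigenvector. Equal determinants provide an eigenvalue below one, and this eigenvalue is the ratio of the two descent rates in that direction. Because the comparison is strict and applies to every zero of the residual, it proves optimality and uniqueness for both problems together.

## A PROOF OF LEMMA 1

*Proof.* Let $X$ be symmetric, with $Xv=\mu v$ and $v\neq0$. Since $\mathcal D(I)\succ0$, Eq. (5) with $Y=I$ shows that $\mu$ has the same sign as $v^\top\mathcal D(X)v$. Hence $\mathcal D(X)=0$ implies $X=0$, and $\mathcal D(X)\succ0$ implies $X\succ0$. So $\mathcal D$ is an injective, and therefore bijective, linear map of the symmetric matrices to themselves, and $M=\mathcal D^{-1}(I)\succ0$. The matrix $J^\top$ also satisfies Assumption 1, and bijectivity for $J^\top$ is the claim about Eq. (1). $\square$

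## B PROOF OF THEOREM 1

*Proof.* For feasible $C$, the matrix $CP$ is diagonalizable, with positive eigenvalues whose product is $\alpha^d$. By the arithmetic–geometric mean inequality, $\operatorname{Tr}(CP)\ge d\alpha$, with equality exactly when $CP=\alpha I$. The matrix $\alpha P^{-1}$ is feasible, so it is the unique minimizer. Eqs. (1) and (6) give $\mathcal D(\alpha P^{-1})=\alpha P^{-1}\Sigma P^{-1}$, which proves both sign claims. $\square$

## C PROOF OF THEOREM 2

*Proof.* **The residual has a feasible zero.** By Eq. (6) with $S=\Sigma^{1/2}$ and $B=\gamma\Sigma$, the residual in Eq. (4) vanishes exactly when

$$\mathcal D(\Sigma^{-1/2})=\gamma I. \tag{7}$$

The matrix $\Sigma^\star\succ0$ has trace $\tau$, and $(\Sigma^\star)^{-1/2}$ is a positive multiple of $M$. It therefore satisfies Eq. (7) for some $\gamma>0$. Thus the residual problem has minimum zero, attained at $\Sigma^\star$.

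**Every feasible zero beats all competitors.** Let $(\Sigma_0,\gamma)$ be any minimizer of Eq. (4). Its residual is zero, and dividing that equation by $\gamma$ shows that $P(\Sigma_0)=\Sigma_0^{1/2}/\gamma\succ0$. So $\Sigma_0$ is feasible for Eq. (3). By Theorem 1, $C_0:=C^\star(\Sigma_0)$ is a positive multiple of $\Sigma_0^{-1/2}$, and Eq. (7) gives $\mathcal D(C_0)=\kappa I$ for some $\kappa>0$.

Let $\Sigma\neq\Sigma_0$ be feasible for Eq. (3), and put $C:=C^\star(\Sigma)$. Then $C\neq C_0$. Otherwise $P(\Sigma)$ and $P(\Sigma_0)$ would be proportional by Theorem 1, so $\Sigma$ and $\Sigma_0$ would be proportional by Eq. (1), and their common trace would make them equal.

The matrix $C_0^{-1}C$ is diagonalizable with positive eigenvalues, has determinant one, and is not the identity. It therefore has an eigenvalue $\mu<1$ with a real unit eigenvector $v$, so that $Cv=\mu C_0v$. By Eq. (5),

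$$f(\Sigma)\ \le\ v^\top\mathcal D(C)v\ =\ \mu\,v^\top\mathcal D(C_0)v\ =\ \mu\kappa\ <\ \kappa\ =\ f(\Sigma_0).$$

Hence $\Sigma_0$ is the unique maximizer of Eq. (3). This holds for every optimal covariance $\Sigma_0$ of Eq. (4), including $\Sigma^\star$. Both problems therefore have $\Sigma^\star$ as their only optimal covariance. $\square$
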